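\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Why the tensor structure matters: distribution-free unsupervised gene selection under unknown dependence between genes}
\author{Claude}
\date{Autonomous unpublished manuscript}

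\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:} Tensor-decomposition-based unsupervised feature extraction learns a pattern over samples and conditions, and then tests each gene for that pattern on the same data. Its present theory assumes independent noise of nearly equal variance, does not establish error control, and would score genes in the same way if the tensor were a matrix.

\noindent\textbf{Results:} We consider $N$ genes measured in $J\times Q$ cells. The noise vectors of the cells are independent and share one unknown law on $\R^N$. If the pattern is unstructured, a selection rule that is valid for all such laws has trivial worst-case power at every signal strength. For product patterns we construct $P$-values that are valid in finite samples under every noise law. Suppose that there is one product signal, that its pattern is an evenly spread contrast, that the variances are finite, and that $J,Q\to\infty$. Then these $P$-values have the power of the supervised test, up to a factor in effect size that can be chosen arbitrarily close to one, provided that $n=o(JQ)$ and $\theta\gg\sqrt{n(J+Q)}+J+Q$. Here $\theta$ is a regularized squared Mahalanobis length of the signal and $n$ is an effective number of noise factors. Neither $N$ nor the strength of these factors is restricted. The pattern is found in polynomial time if $\theta\gg\sqrt{nJQ}+J+Q$. For Gaussian noise and $n\ge J+Q$, the first condition on $\theta$ is minimax optimal even when the covariance is known. When the covariance is unknown and its spectrum has a regular tail, the Gaussian threshold depends only on the eigenvalues beyond the first $4JQ$.

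\noindent\textbf{Conclusions:} With independent cells, the product form of the pattern permits unsupervised gene selection without any model for the dependence between genes. The unfolded matrix with an unstructured pattern does not.
\end{abstract}

\section{Background}
Tensor-decomposition-based unsupervised feature extraction (TD-based UFE) \cite{Taguchi2024} analyses arrays of genes, samples and conditions. It extracts a pattern by the higher-order singular value decomposition (HOSVD), scores the genes by a gene singular vector, and refers the scores to a normal law whose scale is fitted by flattening the $P$-value histogram. Taguchi and Turki \cite{TT} proved that this fit recovers the null scale up to a small bias. They assume independent noise entries, nearly equal variances, a signal that dominates the operator norm of the noise, and signal genes that are individually far from the background. They leave control of the false discovery rate (FDR) open. They also observe that their theory of the scores makes no use of the tensor structure.

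Two questions remain. Can the selected genes be trusted when the noise is correlated across genes, unequal in variance and not normal? And does a tensor allow any inference about genes that a matrix does not? We show that the two questions have a common answer.

Testing features against a latent variable estimated from the same data is known as double dipping. Ordinary sample splitting fails, because the latent variable of a held-out sample has to be estimated from that sample \cite{Gao2024,Neufeld2026}. The jackstraw \cite{Chung2015} uses permuted genes as its reference, and these have lost their correlation with the other genes. Count splitting \cite{Neufeld2024} uses a Poisson model. Selective tests \cite{Gao2024,ChenGao2026} and orthogonalization \cite{Dharamshi2026} address hypotheses about the estimated clusters.

For estimation, statistical and computational thresholds of spiked tensors are known when the noise entries are independent \cite{Richard2014,ZhangXia2018,BenArous2023}, including heavy-tailed entries \cite{Auddy2022}. If the noise consists only of a limited number of factors, our estimation problem becomes that of finding a rank-one matrix in a subspace \cite{JLV2023,DWW2025}. We know of no earlier result that reaches the statistical threshold, or supervised power for single genes, under unknown dependence with unrestricted $N$.

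The contributions of this paper are the following.
\begin{enumerate}
\item Without a restriction on the pattern, distribution-free gene selection is impossible. Rules that see only the gene singular vectors and singular values fail even for Gaussian noise (Proposition~\ref{prop:matrix}).
\item An evenly spread product pattern can be recovered under every noise law with finite variances, above an explicit threshold and without knowledge of the covariance. A polynomial-time version works above a second threshold (Theorem~\ref{thm:recover}).
\item The resulting $P$-values are valid in finite samples. Above these thresholds they have asymptotically almost the power of a supervised analysis (Theorem~\ref{thm:main}).
\item For Gaussian noise we prove lower bounds with known and with unknown covariance (Theorem~\ref{thm:lower}). For spectra with a regular tail they determine the threshold up to constants (Corollary~\ref{cor:sharp}).
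\end{enumerate}

Several ingredients are borrowed. Holding out a block of rows and columns is the device of bi-cross-validation \cite{OwenPerry2009}. Inverting a Gram matrix to remove an unknown covariance is used in clustering \cite{Bach2007,Davis2021}, and the insensitivity of resolvents to strong low-rank terms is used in \cite{Landa2023}. Partial traces are standard in tensor problems \cite{Hopkins2016}. Our semidefinite program follows the approach of \cite{Guedon2016}, and Lemma~\ref{lem:trace} adapts the cut-norm argument of \cite{RV2007}.

\subsection{What has to be proved}
\paragraph{Model.} A \emph{cell} is a pair $r=(j,q)$ of a sample $j\le J$ and a condition $q\le Q$. Put $M=JQ$ and $D=J+Q$. The gene-mode unfolding $X\in\R^{N\times M}$ is
\begin{equation}\label{eq:model}
X=a^{0}\one^{\top}+a\,v^{\top}+Z,\qquad v=b\otimes c .
\end{equation}
Here $a^0\in\R^N$ is the mean expression, $a\in\R^N$ is the signal, and $b\in\R^J$, $c\in\R^Q$ are unit vectors. The columns $Z_r$ of $Z$ are independent and identically distributed, with mean zero and covariance $\Omega$. All these quantities are unknown. Gene $i$ is a background gene if $a_i=0$. Its standardized signal is $\mu_i=a_i/\sqrt{\Omega_{ii}}$.

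\paragraph{Goal.} We want three statements.
\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item \emph{The pattern $v$ can be recovered}, even if noise factors are much stronger than the signal.
\item \emph{The genes receive valid $P$-values}, with nearly the power available when $v$ is known.
\item \emph{A much weaker signal would not suffice} for any rule.
\end{enumerate}

\paragraph{Logical structure.} Section~\ref{sec:prelim} shows why a restriction on the pattern is needed. Sections~\ref{sec:expand}--\ref{sec:fast} prove (G1), which is the main part of the work. Section~\ref{sec:power} derives (G2), and Section~\ref{sec:lower} proves (G3).

\section{Methods}
\subsection{Assumptions and notation}
Limits refer to a sequence of data sets along which all parameters may vary. We write $x\gg y$ for $x/y\to\infty$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. Constants $C$ may depend on the bounds in the two assumptions below and on the holdout fraction $\varepsilon$ of Section~\ref{sec:pval}.

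\begin{assumption}[evenly spread contrast]\label{as:pattern}
$\min(J,Q)\to\infty$ and $\langle v,\one\rangle/\sqrt M\to0$. Moreover $\max_j|b_j|\le L/\sqrt J$ and $\max_q|c_q|\le L/\sqrt Q$ for a known constant $L$.
\end{assumption}

\begin{assumption}[noise]\label{as:noise}
One of the following holds, and for $\gamma>0$ the number $n=n_\gamma$ is defined accordingly.
\begin{itemize}
\item[(FV)] The noise has finite variances and is otherwise arbitrary. Then $n=\tr[\Omega(\Omega+\gamma I)^{-1}]$.
\item[(SG)] $Z_r$ is a linear image of a vector with independent, centred, unit-variance coordinates whose sub-Gaussian norms are bounded by a constant. Then $n=\tr[\Omega^2(\Omega+\gamma I)^{-2}]$.
\end{itemize}
\end{assumption}
Case (SG) contains all Gaussian laws and has the smaller $n$. In both cases an eigenvalue of $\Omega$ contributes at most one to $n$, however large it is. The signal is measured by
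\[
\theta=\theta_\gamma=a^{\top}(\Omega+\gamma I)^{-1}a .
\]
Our two conditions are that, for some sequence $\gamma>0$,
\begin{align}
n&=o(M)\quad\text{and}\quad\theta\gg\sqrt{nD}+D,\tag{T1}\label{T1}\\
n&=o(M)\quad\text{and}\quad\theta\gg\sqrt{nM}+D.\tag{T2}\label{T2}
\end{align}
The second implies the first. The procedures are not told $\gamma$, or which case of Assumption~\ref{as:noise} applies.

\subsection{Estimating the pattern by flattening the spectrum}\label{sec:est}
Let $\Pi=I-\one\one^{\top}/M$ and $\Gamma=\Pi X^{\top}X\Pi$. For $\tau\in\R$ and $t>0$ define
\begin{equation}\label{eq:R}
R=t\,\Pi(\Gamma-\tau-\ii t)^{-1}\Pi,\qquad m=\frac{\tr R}{M-1},\qquad S=R-m\Pi,\qquad \eta=\frac{\sqrt D\,\|S\|_F+D}{M}.
\end{equation}
The matrix $R$ is complex symmetric and $\|R\|\le1$. It gives nearly the same weight to all eigenvalues of $\Gamma$ far above $\tau+t$, so that no single factor can dominate. We call $(\tau,t)$ \emph{admissible} if $|m|\ge1/2$.

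Only polynomially many parameters are needed. For an eigenvalue $\lambda$ of $\Gamma$, the number $t/(\lambda-\tau-\ii t)$ is a $1$-Lipschitz function of the angle $\arctan((\lambda-\tau)/t)$. The level sets of this angle are half-lines. Draw them for every $\lambda$ at all multiples of $M^{-2}$, and let $\mathcal T$ contain one point from each of the $O(M^6)$ resulting regions. Every matrix $R$ is then within $1/M$, in trace norm, of one with parameter in $\mathcal T$.

Let $\mathcal V$ be the set of products $b'\otimes c'$ with $\|b'\|,\|c'\|\le1$, $\max_j|b'_j|\le L/\sqrt J$ and $\max_q|c'_q|\le L/\sqrt Q$.

\begin{definition}[estimators]
Given candidates $\mathcal U\subset\mathcal V$, maximize the \emph{score} $|u^{\top}Su|/\eta$ over $u\in\mathcal U$ and admissible $(\tau,t)\in\mathcal T$. Denote the maximizing $u$ by $\hat v=\hat b\otimes\hat c$. The \emph{exhaustive estimator} takes $\mathcal U=\mathcal V$. The \emph{fast estimator} takes the list described next.
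\end{definition}

Let $\mathcal B=\{B\in\R^{J\times J}:B\succeq0,\ \tr B=1,\ B_{jj}\le L^2/J\text{ for all }j\}$. For an $M\times M$ matrix $K$ put
\[
\ell_B(K)=\tr\left[K\left((B-\diag B)\otimes I_Q\right)\right].
\]
For each parameter in $\mathcal T$ and each $\zeta\in\{1,-1,\ii,-\ii\}$, maximize $\re[\zeta\ell_B(S)]$ over $\mathcal B$ to within $1/M$. Take a leading unit eigenvector of the solution and truncate its coordinates to $[-L/\sqrt J,L/\sqrt J]$. This gives a list of candidates for $b$. Exchanging the two modes gives a list for $c$, and $\mathcal U$ consists of all products from the two lists. The fast estimator thus needs polynomially many eigendecompositions and semidefinite programs.

\subsection{\texorpdfstring{$P$}{P}-values and selection}\label{sec:pval}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Draw uniformly at random a set $\mathcal J$ of $\lceil\varepsilon J\rceil$ samples and a set $\mathcal Q$ of $\lceil\varepsilon Q\rceil$ conditions.
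\item Compute $\hat b\in\R^J$ from the cells with $q\in\mathcal Q$, and $\hat c\in\R^Q$ from the cells with $j\in\mathcal J$. Use either estimator, with $2L$ in place of $L$.
\item Restrict $\hat b\otimes\hat c$ to the unused block $\mathcal C=\mathcal J^c\times\mathcal Q^c$, subtract its mean, and normalize it to a unit vector $\hat w$. If the centred vector vanishes, put $\hat w=0$.
\item Let $x_i$ be row $i$ of $X$ restricted to $\mathcal C$. With $\pi$ a uniform permutation of $\mathcal C$, put
\begin{equation}\label{eq:P}
P_i=\Prob_\pi\left[\,|\langle\hat w_\pi,x_i\rangle|\ge|\langle\hat w,x_i\rangle|\,\right].
\end{equation}
\end{enumerate}
The product form enters in step~3. It allows the pattern in a cell to be predicted without looking at that cell.

\section{Results}
\subsection{Preliminaries: what cannot be done with a matrix}\label{sec:prelim}
A selection rule is \emph{valid} for a class of noise laws if, whenever $a=0$ and the noise law is in that class, it selects some gene with probability at most $\alpha$. Control of the FDR or of the familywise error rate (FWER) at level $\alpha$ implies validity. Under an alternative, we call the probability of selecting some gene the \emph{detection probability}. It bounds the power for every gene.

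\begin{proposition}\label{prop:matrix}
\begin{enumerate}[label=(\roman*)]
\item Let a rule be valid for all noise laws with finite variances. For every $a^0$, every $a$ and every such law, its detection probability, averaged over all $v\in\{\pm M^{-1/2}\}^M$, is at most $\alpha$.
\item Let a rule depend on $X$ only through $XX^{\top}$ and be valid for all Gaussian laws. Fix $a$, a unit vector $v$, Gaussian noise and $a^0=0$. If $p(s)$ is the detection probability for the signal $sa$, then $\liminf_{s\to\infty}p(s)\le\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $v$ has independent random signs, the columns of $av^{\top}+Z$ are independent and identically distributed with mean zero. The data therefore follow a model without signal.

(ii) Gaussian noise with covariance $\Omega+s^2aa^{\top}$ can be written as $sa\xi^{\top}+Z$ with $\xi\sim N(0,I_M)$. The law of $Z$ is invariant under rotations from the right. Hence, given $\xi$, the matrix $XX^{\top}$ has the same law as under the signal $s\|\xi\|a$ with pattern $v$. Thus $\E\,p(s\|\xi\|)\le\alpha$ for all $s$, and Fatou's lemma applies.
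\end{proof}
Part (i) expresses the familiar fact that an unstructured latent variable can be regarded as part of the noise. Part (ii) covers histogram flattening applied to a fixed gene singular vector. Part (i) leaves room for product patterns, which make up only $2^{J+Q-1}$ of the $2^{JQ}$ sign patterns.

\subsection{Main theorems}
\begin{theorem}[recovery of the pattern]\label{thm:recover}
Let Assumptions~\ref{as:pattern} and \ref{as:noise} hold. Then $|\langle\hat v,v\rangle|\to1$ in probability
\begin{enumerate}[label=(\roman*)]
\item for the exhaustive estimator under \eqref{T1};
\item for the fast estimator under \eqref{T2}.
\end{enumerate}
\end{theorem}

Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(1-p/2)$.

\begin{theorem}[selection of genes]\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item \emph{(validity)} Suppose only that the columns of $X$ are independent. If the entries of row $i$ are identically distributed, then $\Prob[P_i\le p]\le p$ for all $p$. Hence Bonferroni's procedure controls the FWER and the Benjamini--Yekutieli procedure \cite{BY2001} controls the FDR. If all entries of $X$ are independent, the Benjamini--Hochberg procedure also controls the FDR.
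\item \emph{(power)} Let \eqref{eq:model} and Assumptions~\ref{as:pattern} and \ref{as:noise} hold. Assume \eqref{T1} for the exhaustive estimator or \eqref{T2} for the fast one. Consider any sequence of genes $i$ with $\Omega_{ii}>0$.
\begin{enumerate}[label=(\alph*)]
\item If the variables $Z_{ir}^2/\Omega_{ii}$ are uniformly integrable, then for each fixed $p\in(0,1)$
\begin{equation}\label{eq:power}
\Prob[P_i\le p]=\Phi\left((1-\varepsilon)\mu_i-z_p\right)+\Phi\left(-(1-\varepsilon)\mu_i-z_p\right)+o(1).
\end{equation}
\item If the variables $Z_{ir}/\sqrt{\Omega_{ii}}$ are uniformly sub-exponential, $p\to0$, $\log(1/p)=o(M)$ and $\liminf(1-\varepsilon)|\mu_i|/z_p>1$, then $\Prob[P_i\le p]\to1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

With $\varepsilon=0$, the right-hand side of \eqref{eq:power} is the power of the supervised $z$-test. For Gaussian noise that test is uniformly most powerful unbiased for $a_i=0$ when $a^0$, $v$ and $\Omega$ are known. With $p=\alpha/N$, $N\to\infty$ and $\log N=o(M)$, part (b) gives the supervised Bonferroni boundary $\sqrt{2\log N}$ up to the same factor $1-\varepsilon$. No separation between signal and background genes is assumed, and the fraction of background genes is arbitrary.

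\subsection{A uniform expansion of the score}\label{sec:expand}
Let $\Gamma_0,R_0,m_0,S_0$ be the quantities of Section~\ref{sec:est} computed from $Z$ in place of $X$. Put $w=\Pi v$, $g=\Pi Z^{\top}a$ and $\delta=\sqrt{D/M}$. By Assumption~\ref{as:pattern}, $\|w-v\|\to0$ and $\delta\to0$. We have
\[
\Gamma=\Gamma_0+\|a\|^2ww^{\top}+wg^{\top}+gw^{\top}.
\]
Define
\[
y=R_0w,\quad h=\frac{R_0g}{t},\quad \rho=w^{\top}y,\quad \beta=1+w^{\top}h,\quad \psi=\frac{\|a\|^2-g^{\top}h}{t},\quad \Delta=\rho\psi+\beta^2 .
\]
By the matrix determinant lemma, $\Delta=\det(\Gamma-\tau-\ii t)/\det(\Gamma_0-\tau-\ii t)\ne0$. The Woodbury formula gives
\begin{equation}\label{eq:wood}
R=R_0-\frac{\psi\,yy^{\top}+\beta(yh^{\top}+hy^{\top})-\rho\,hh^{\top}}{\Delta},\qquad\text{and hence}\qquad w^{\top}Rw=\frac{\rho}{\Delta}.
\end{equation}
From $(\Gamma_0-\tau-\ii t)h=g$ we get $g^{\top}h=h^*(\Gamma_0-\tau)h+\ii t\|h\|^2$. Since $\Pi h=h$, it follows that
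\begin{equation}\label{eq:psi}
\im\psi=-\|h\|^2,\qquad t\re\psi=\|a-Zh\|^2-\tau\|h\|^2 .
\end{equation}
In particular $\|h\|^2\le|\psi|$ for every parameter and every noise matrix. This inequality is the reason for using a complex resolvent.

We use the Hanson--Wright inequality \cite{RV2013}. If $\xi$ has independent centred coordinates with bounded sub-Gaussian norms, it states that
\[
|\xi^{\top}K\xi-\E\,\xi^{\top}K\xi|\le C(\|K\|_F\sqrt\lambda+\|K\|\lambda)
\]
with probability at least $1-2e^{-\lambda}$.

\begin{lemma}\label{lem:perm}
With probability tending to one, for all $(\tau,t)$ and all $u,u'\in\mathcal V$,
\[
|u^{\top}S_0u'|\le C\,\frac{\sqrt D\,\|S_0\|_F+D}{M},\qquad |u^{\top}h|\le C\delta\|h\| .
\]
\end{lemma}
\begin{proof}
Applying an independent uniform permutation $\pi$ to the columns of $Z$ does not change its law, and it permutes $S_0$ and $h$ accordingly. We may therefore fix $Z$ and use only the randomness of $\pi$.

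\emph{Step 1: one pair of sign vectors.} Let $K$ be real symmetric with $K\one=0$, $\tr K=0$ and $\|K\|\le2$. Let $x\perp\one$ and $s,s'\in\{\pm1\}^M$. Draw $M$ independent pairs $(\xi_r,\xi'_r)$ from the empirical distribution of the pairs $(s_r,s'_r)$. With probability at least $(M+1)^{-4}$ the two empirical distributions agree \cite[Section~11.1]{Cover2006}. Conditionally on this event, $(\xi,\xi')$ has the law of $(s_\pi,s'_\pi)$.

Centring $\xi$ and $\xi'$ changes neither $\xi^{\top}K\xi'$ nor $\xi^{\top}x$. The quadratic forms of $K$ in $\xi\pm\xi'$ have mean zero because $\tr K=0$. By polarization and the Hanson--Wright and Hoeffding inequalities,
\[
|s_\pi^{\top}Ks'_\pi|\le C(\sqrt D\,\|K\|_F+D),\qquad |s_\pi^{\top}x|\le C\sqrt D\,\|x\|,
\]
except with probability $6(M+1)^4e^{-3D}$. This applies to the real and imaginary parts of $S_0$ and $h$.

\emph{Step 2: a net of parameters.} If $g=0$, then $h=0$ and can be ignored. In an eigenbasis of $\Gamma_0$ on $\one^\perp$, the entries of $R_0$ and $h/\|h\|$ are
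\[
f_l=\frac{t}{\lambda_l-\tau-\ii t},\qquad \frac{g_lf_l}{(\sum_kg_k^2|f_k|^2)^{1/2}} .
\]
Compare their real and imaginary parts with all multiples of $M^{-2}$ in $[-1,1]$. The outcomes are determined by the signs of $O(M^3)$ polynomials of degree $O(M)$ in $(\tau,t)$. A family of $k$ polynomials of degree $d$ in two variables has $O((kd)^2)$ sign vectors \cite{PollackRoy1993}. Choosing one parameter for each sign vector gives $M^{O(1)}$ parameters. They approximate every pair $(R_0,h/\|h\|)$ within $1/M$, in the Frobenius and Euclidean norms. This net does not depend on $\pi$.

\emph{Step 3: the union bound.} Apply Step~1 to all net parameters and to all pairs of product sign vectors, of which there are at most $4^D$. Since $D\ge2\sqrt M$, the failure probability tends to zero. The quantities $|u^{\top}S_0u'|$ and $|u^{\top}h|$ are convex in each factor of $u$ and $u'$. They are therefore bounded by their maxima over the vertices of the coordinate boxes. These vertices give product sign vectors multiplied by $L^2/\sqrt M$. The errors $O(1/M)$ and $O(\|h\|/M)$ from Step~2 are absorbed in the bounds.
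\end{proof}

\begin{lemma}\label{lem:expand}
Put $\kappa=m_0^2\psi/\Delta$. With probability tending to one, for all admissible $(\tau,t)$ and all $u\in\mathcal V$,
\begin{equation}\label{eq:sizes}
|\beta|\le1+C\delta|\psi|^{1/2},\qquad|\Delta|\asymp1+|\psi|,\qquad|\kappa|\asymp\frac{|\psi|}{1+|\psi|},
\end{equation}
\begin{equation}\label{eq:expand}
\left|u^{\top}Su+\kappa\langle u,w\rangle^2\right|\le C\left(\eta+\sqrt{\eta|\kappa|}\right).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $R-R_0$ has rank at most two and norm at most two. Hence $|m-m_0|\le4/(M-1)$ and $\|S-S_0\|_F\le3$. Also $\delta^2\le\eta\le\delta+\delta^2$. Since $v\in\mathcal V$, $y=m_0w+S_0v$ and $\|h\|^2\le|\psi|$, Lemma~\ref{lem:perm} gives
\[
|u^{\top}S_0u|\le C\eta,\qquad u^{\top}y=m_0\langle u,w\rangle+O(\eta),\qquad|u^{\top}h|\le C\delta|\psi|^{1/2}.
\]
Taking $u=v$ gives the bound on $\beta$. By admissibility it also gives $1/3\le|\rho|\le1$ and $|m_0|\ge1/3$ for large $J,Q$.

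By \eqref{eq:wood} and $\|R\|\le1$, we have $|\Delta|\ge|\rho|\ge1/3$. From the definition of $\Delta$,
\[
|\psi|/3-2-C\delta^2|\psi|\le|\Delta|\le C(1+|\psi|).
\]
Together these prove \eqref{eq:sizes}.

Now evaluate \eqref{eq:wood} at $u$. The term with $yy^{\top}$ contributes $-\kappa\langle u,w\rangle^2+O(\eta)$. The terms containing $h$ are at most
\begin{equation}\label{eq:cross}
C\,\frac{(1+\delta|\psi|^{1/2})\,\delta|\psi|^{1/2}+\delta^2|\psi|}{1+|\psi|}\le C\delta\sqrt{|\kappa|}\le C\sqrt{\eta|\kappa|}.
\end{equation}
What remains of $u^{\top}Su$ is $u^{\top}S_0u+(m_0-m)\|\Pi u\|^2=O(\eta)$.
\end{proof}
So far only the exchangeability of the noise columns has been used. The lemma shows that a large score can come only from the signal, at whichever parameter it occurs.

\subsection{A parameter at which the signal is visible}\label{sec:good}
Decompose $\R^N$ into the \emph{head}, spanned by the eigenvectors of $\Omega$ with eigenvalues above $\gamma$, and its orthogonal complement, the \emph{tail}. Subscripts $H$ and $T$ denote the corresponding projections. Define the deterministic parameter
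\[
t^*=M\gamma,\qquad \tau^*=0\ \text{ in case (FV)},\qquad \tau^*=\tr\Omega_T\ \text{ in case (SG)}.
\]

\begin{lemma}\label{lem:good}
Let $n=o(M)$. At $(\tau^*,t^*)$ we have $m\to\ii$ in probability, $\|S\|_F^2+\|S_0\|_F^2=O_P(n+1)$, and $\theta=O_P(M|\psi|)$.
\end{lemma}
\begin{proof}
Rescale the data so that $t^*=1$ and $\gamma=1/M$. This does not change $\theta$, $n$, $R$ or $\psi$.

\emph{Step 1: the tail.} Let $\lambda_l$ be the eigenvalues of $\Gamma_T=\Pi Z_T^{\top}Z_T\Pi$ on $\one^\perp$. We claim that
\begin{equation}\label{eq:tail}
\min_l\lambda_l\ge\tau^*-O_P(1),\qquad\sum_l\min\{1,(\lambda_l-\tau^*)^2\}=O_P(n).
\end{equation}
Every tail eigenvalue $\omega$ of $\Omega$ satisfies $M\omega\le2\omega/(\omega+\gamma)$. In case (FV) the first claim is trivial. The sum is at most $\tr\Gamma_T$, whose mean is at most $M\tr\Omega_T\le2n$.

In case (SG) we have $M^2\|\Omega_T\|_F^2\le4n$. The off-diagonal entries of $Z_T^{\top}Z_T-\tau^*I$ have mean square $\|\Omega_T\|_F^2$. The diagonal entries are centred quadratic forms with mean square at most $C\|\Omega_T\|_F^2$. This proves the second claim. For a unit vector $x\in\R^M$, the variable $\|Z_Tx\|^2$ has mean $\tau^*$ and is a quadratic form in independent sub-Gaussian variables. The matrix of this form has the same non-zero eigenvalues as $\Omega_T$. The Hanson--Wright inequality and a $1/4$-net of the unit sphere give
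\[
\|Z_T^{\top}Z_T-\tau^*I\|=O_P\left(\sqrt M\|\Omega_T\|_F+M\|\Omega_T\|\right)=O_P(1),
\]
which proves the first claim.

\emph{Step 2: the size of $S$.} Let $R_T$ be computed from $\Gamma_T$ as in \eqref{eq:R}. For real $x$ we have $|(x-\ii)^{-1}-\ii|\le\min(1,|x|)$, so \eqref{eq:tail} gives $\|R_T-\ii\Pi\|_F^2=O_P(n)$. The head has dimension at most $4n$. Hence $R_0-R_T$ and $R-R_T$ have rank at most $4n+2$ and norm at most two. Thus $\|R_0-\ii\Pi\|_F^2$ and $\|R-\ii\Pi\|_F^2$ are $O_P(n+1)$. The first two assertions follow.

\emph{Step 3: the size of $\psi$.} By \eqref{eq:psi},
\[
\re\psi=\|a_H-Z_Hh\|^2+\|a_T\|^2-2\re\left(a_T^{\top}Z_Th\right)+h^*(\Gamma_T-\tau^*)h .
\]
Since $\E\|Z_T^{\top}a_T\|^2=Ma_T^{\top}\Omega a_T\le\|a_T\|^2$, the third term is at most $\frac12\|a_T\|^2+O_P(1)\|h\|^2$ in absolute value. The last term is at least $-O_P(1)\|h\|^2$ by \eqref{eq:tail}. As $\|h\|^2\le|\psi|$, we obtain
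\begin{equation}\label{eq:resid}
\|a_H-Z_Hh\|^2+\tfrac12\|a_T\|^2=O_P(|\psi|).
\end{equation}
The tail contributes at most $M\|a_T\|^2=O_P(M|\psi|)$ to $\theta$.

For the head put $x=(\Omega+\gamma I)^{-1}a_H$ and $\theta_H=x^{\top}a_H$. Then $\|x\|^2\le M\theta_H$ and $\E\|Z^{\top}x\|^2\le M\theta_H$. By \eqref{eq:resid},
\[
\theta_H=x^{\top}(a_H-Z_Hh)+(Z^{\top}x)^{\top}h=O_P\left(\sqrt{M\theta_H|\psi|}\right).
\]
Therefore $\theta_H=O_P(M|\psi|)$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recover}(i)]
We prove a slightly stronger statement. Under \eqref{T1}, the conclusion holds for every possibly random $\mathcal U\subset\mathcal V$ that contains some $u_1$ with $|\langle u_1,v\rangle|\to1$ in probability.

By Lemmas~\ref{lem:expand} and \ref{lem:good}, at $(\tau^*,t^*)$,
\begin{equation}\label{eq:kappa}
\min(1,\theta/M)=O_P(|\kappa|),\qquad\eta=O_P\left((\sqrt{nD}+D)/M\right).
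\end{equation}
Condition \eqref{T1} gives $|\kappa|/\eta\to\infty$, so by \eqref{eq:expand} the score of $u_1$ at this parameter tends to infinity. Passing to the approximating point of $\mathcal T$ changes $m$, $\|S\|_F$ and $u_1^{\top}Su_1$ by $O(1/M)$. That point is therefore admissible with probability tending to one, and the maximal score tends to infinity.

Now consider the maximizing parameter. By \eqref{eq:expand}, a diverging score forces $|\kappa|/\eta\to\infty$ there. Hence $|u^{\top}Su|=|\kappa|(\langle u,w\rangle^2+o_P(1))$ uniformly in $u\in\mathcal V$. Comparing $\hat v$ with $u_1$ gives $\langle\hat v,w\rangle^2\ge1-o_P(1)$. Since $\|\hat v\|\le1$ and $\|w-v\|\to0$, the claim follows.
\end{proof}

\subsection{Recovery in polynomial time}\label{sec:fast}
It remains to show that the short list contains a good candidate. With heavy tails a few large entries can dominate the operator norm of a partial trace. We work instead with the norm $\|T\|_{\infty\to1}=\max_{s,s'\in\{\pm1\}^J}s^{\top}Ts'$.

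\begin{lemma}\label{lem:trace}
Let $K$ be a real symmetric $M\times M$ matrix with $K\one=0$ and $\tr K=0$. Let $K^\pi_{rr'}=K_{\pi(r)\pi(r')}$ for a uniform permutation $\pi$. For $M$ larger than an absolute constant,
\[
\E\sup_{B\in\mathcal B}|\ell_B(K^\pi)|\le C\left(\frac{\|K\|_F}{\sqrt M}+\frac{\|K\|}{Q}\right).
\]
\end{lemma}
\begin{proof}
For a map $\xi$ from cells to cells, let $T^\xi$ be the $J\times J$ matrix with zero diagonal and off-diagonal entries $T^\xi_{jj'}=\sum_qK_{\xi(j,q)\xi(j',q)}$. Then $\ell_B(K^\pi)=\tr(T^\pi B)$. Each $B\in\mathcal B$ is the Gram matrix of vectors of length at most $L/\sqrt J$. Grothendieck's inequality (see \cite{Guedon2016}) gives
\[
\sup_{B\in\mathcal B}|\ell_B(K^\pi)|\le\frac{2L^2}{J}\,\|T^\pi\|_{\infty\to1}.
\]

\emph{Step 1: sampling with replacement.} Let the values $\xi(r)$ be independent and uniform. Choose a uniform representative in each non-empty fibre of $\xi$, and let $\sigma(r)$ be the representative of the fibre of $r$. Let $\pi$ agree with $\xi$ on the representatives, and extend it uniformly to a permutation. Then $\xi=\pi\circ\sigma$, and $\pi$ is uniform and independent of $\sigma$. We claim that for $r\ne r'$
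\begin{equation}\label{eq:couple}
\E\left[K_{\xi(r)\xi(r')}\mid\pi\right]=\lambda K^\pi_{rr'}+\lambda'\left(K^\pi_{rr}+K^\pi_{r'r'}\right),\qquad\lambda\ge\tfrac1{10},\quad|\lambda'|\le C/M,
\end{equation}
where $\lambda$ and $\lambda'$ depend only on $M$.

The pair $(\sigma(r),\sigma(r'))$ equals $(r,r')$ whenever both fibres are singletons. This has probability $(1-1/M)(1-2/M)^{M-2}\to e^{-2}$. The pair equals $(r,r)$ or $(r',r')$ with probability at most $1/M$. Otherwise it has one of the forms $(r,s)$, $(s,r')$, $(s,s)$ or $(s,s')$, with $s\ne s'$ uniform among the other cells. Since $K\one=0$ and $\tr K=0$, the averages of $K^\pi$ over these four types are
\[
-\frac{K^\pi_{rr}+K^\pi_{rr'}}{M-2},\quad-\frac{K^\pi_{r'r'}+K^\pi_{rr'}}{M-2},\quad-\frac{K^\pi_{rr}+K^\pi_{r'r'}}{M-2},\quad\frac{2(K^\pi_{rr}+K^\pi_{r'r'}+K^\pi_{rr'})}{(M-2)(M-3)} .
\]
This proves \eqref{eq:couple}. Jensen's inequality and $\sum_r|K_{rr}|\le\sqrt M\|K\|_F$ now give
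\[
\E\|T^\pi\|_{\infty\to1}\le10\,\E\|T^\xi\|_{\infty\to1}+CJ\|K\|_F/\sqrt M .
\]

\emph{Step 2: a kernel.} The tuples $Y_j=(\xi(j,q))_{q\le Q}$ are independent and identically distributed. For $j\ne j'$ we have $T^\xi_{jj'}=\mathcal K(Y_j,Y_{j'})$, where $\mathcal K(x,x')=\sum_qK_{x_qx'_q}$. For independent copies $Y,Y'$ of $Y_1$,
\begin{equation}\label{eq:kernel}
\|\mathcal K\|_2^2:=\E\,\mathcal K(Y,Y')^2=\frac{Q\|K\|_F^2}{M^2},\qquad\sup_{|f|,|f'|\le1}\E\left[f(Y)\mathcal K(Y,Y')f'(Y')\right]\le\frac{\|K\|}{M}.
\end{equation}
The first formula holds because the summands are independent and centred. For the second, let $f_q\in\R^M$ list the conditional expectations of $f(Y)-\E f(Y)$ given the $q$th coordinate of $Y$. The expectation in \eqref{eq:kernel} equals $M^{-2}\sum_qf_q^{\top}Kf'_q$. By Bessel's inequality $\sum_q\|f_q\|^2\le M$, and likewise for $f'$.

\emph{Step 3: two symmetrizations.} For a uniformly random set $A$ of samples, $T^\xi$ is four times the average of its restriction to $A\times A^c$. Hence $\E\|T^\xi\|_{\infty\to1}\le4\Lambda$, where
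\[
\Lambda=\E\max_{s\in\{\pm1\}^J}\sum_j\Big|\sum_{j'}\mathcal K(Y_j,Y'_{j'})s_{j'}\Big|
\]
and $(Y'_j)$ is an independent copy of $(Y_j)$. For any bounded class $\mathcal F$ of functions and independent signs $e_j$, symmetrization and contraction \cite{LT1991} give
\begin{equation}\label{eq:sym}
\E\sup_{f\in\mathcal F}\sum_j|f(Y_j)|\le J\sup_{f\in\mathcal F}\E|f(Y)|+4\,\E\sup_{f\in\mathcal F}\Big|\sum_je_jf(Y_j)\Big| .
\end{equation}
Apply this conditionally on $(Y'_{j'})$, and use duality in the first term:
\[
\Lambda\le J\,\E\sup_{|f|\le1}\sum_{j'}\left|\E_Y\left[f(Y)\mathcal K(Y,Y'_{j'})\right]\right|+4J^{3/2}\|\mathcal K\|_2 .
\]
Apply \eqref{eq:sym} again, now to $(Y'_{j'})$. By \eqref{eq:kernel}, the remaining expectation is at most
\[
\frac{J\|K\|}{M}+4\,\E\Big|\sum_{j'}e_{j'}\mathcal K(Y,Y'_{j'})\Big|\le\frac{\|K\|}{Q}+4\sqrt J\,\|\mathcal K\|_2 .
\]
Thus $\Lambda\le J(\|K\|/Q+8\|K\|_F/\sqrt M)$, which completes the proof.
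\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recover}(ii)]
Work at the deterministic parameter $(\tau^*,t^*)$, and randomize the order of the noise columns as in Lemma~\ref{lem:perm}. All bounds below are uniform in $B\in\mathcal B$. Lemmas~\ref{lem:trace} and \ref{lem:good} give $\ell_B(S_0)=O_P(\sqrt{n/M}+\delta^2)$. Also $|\ell_B(\Pi)|\le1$, because $B-\diag B$ has trace zero and norm at most one.

Apply Lemma~\ref{lem:trace} to $\re(hh^*)-\|h\|^2\Pi/(M-1)$. Together with $\|\diag B\|\le L^2/J$, this gives
\[
h^*(B\otimes I)h+h^*(\diag B\otimes I)h=O_P(\delta^2\|h\|^2).
\]
The Cauchy--Schwarz inequality for these two positive semidefinite forms yields
\[
\ell_B(yh^{\top})=O_P(\delta\|h\|),\qquad\ell_B(hh^{\top})=O_P(\delta^2\|h\|^2).
\]
The mean of $\|S_0v\|^2$ over the permutation is at most $\|S_0\|_F^2/(M-1)=o_P(1)$. Therefore $\|y-m_0v\|=o_P(1)$, and $\ell_B(yy^{\top})=m_0^2\,b^{\top}Bb+o_P(1)$.

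Insert these bounds into \eqref{eq:wood} and argue as in \eqref{eq:cross}:
\[
\ell_B(S)=-\kappa\left(b^{\top}Bb+o_P(1)\right)+O_P\left(\sqrt{n/M}+\delta^2+\delta\sqrt{|\kappa|}\right).
\]
By \eqref{eq:kappa} and \eqref{T2}, the last term is $o_P(|\kappa|)$. So are the errors $O(1/M)$ caused by passing to $\mathcal T$ and by solving the programs approximately.

One of the four values of $\zeta$ has $\re(-\zeta\kappa)\ge|\kappa|/\sqrt2$. Since $bb^{\top}\in\mathcal B$, the corresponding solution $\hat B$ satisfies $b^{\top}\hat Bb\to1$. Then $\|\hat B-bb^{\top}\|_F^2\le2-2b^{\top}\hat Bb\to0$, so its leading eigenvector approaches $\pm b$. Truncation does not increase the distance to $\pm b$. The same argument applies to $c$. Thus $\mathcal U$ contains a candidate $u_1$ as required in the proof of part (i).
\end{proof}

\subsection{Validity and power of the \texorpdfstring{$P$}{P}-values}\label{sec:power}
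\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Condition on the split and on the cells outside $\mathcal C$. Then $\hat w$ is fixed, and the entries of $x_i$ are still independent and identically distributed. Hence \eqref{eq:P} is a valid permutation $P$-value. If all entries of $X$ are independent, the $P_i$ are also conditionally independent. The statements on error rates follow from the standard guarantees of the three procedures \cite{BY2001}.

\emph{Part (ii).} By Assumption~\ref{as:pattern} and Chebyshev's inequality for sampling without replacement,
\[
\|c_{\mathcal Q}\|^2=\varepsilon+o_P(1),\qquad\frac{\langle c_{\mathcal Q},\one\rangle}{\|c_{\mathcal Q}\|\sqrt{|\mathcal Q|}}=\frac{\langle c,\one\rangle}{\sqrt Q}+o_P(1).
\]
Analogous relations hold for $\mathcal Q^c$, $\mathcal J$ and $\mathcal J^c$. Thus, on a set of splits of probability tending to one, each training block satisfies Assumption~\ref{as:pattern} with constant $2L$. Its values of $M$ and $\theta$ are those of the full data multiplied by $\varepsilon+o(1)$, and $n$ is unchanged.

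Theorem~\ref{thm:recover} shows that $\hat b$ and $\hat c$ approach $b$ and $c$ up to sign. Let $v_{\mathcal C}$ be the restriction of $v$ to $\mathcal C$. Its length tends to $1-\varepsilon$, and its component along the constant vector tends to zero. With probability tending to one,
\begin{equation}\label{eq:what}
|\langle\hat w,v_{\mathcal C}\rangle|=1-\varepsilon+o(1),\qquad\max_r|\hat w_r|\le C/\sqrt M .
\end{equation}
Condition on training data for which \eqref{eq:what} holds, and scale so that $\Omega_{ii}=1$. Let $\xi$ be the noise of gene $i$ on $\mathcal C$. Then
\[
\langle\hat w,x_i\rangle=\mu_i\langle\hat w,v_{\mathcal C}\rangle+\langle\hat w,\xi\rangle .
\]

\emph{(a)} Passing to subsequences, we may suppose that $\mu_i$ converges or that $|\mu_i|\to\infty$. In the second case, $\langle\hat w_\pi,x_i\rangle$ has permutation mean zero and permutation variance $O_P(1+\mu_i^2/M)$. Chebyshev's inequality gives $P_i\to0$.

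In the first case, $\langle\hat w,\xi\rangle$ tends in law to $N(0,1)$ by Lindeberg's theorem. By uniform integrability, the centred entries $\tilde x_r$ of $x_i$ satisfy
\[
\frac1{|\mathcal C|}\sum_r\tilde x_r^2\to1,\qquad\frac1{|\mathcal C|}\sum_r\tilde x_r^2\,1\{|\tilde x_r|>\epsilon_1\sqrt M\}\to0
\]
in probability, for every $\epsilon_1>0$. With \eqref{eq:what}, this gives the Lindeberg condition of the combinatorial central limit theorem \cite{Hajek1961}. Hence $P_i=2\Phi(-|\langle\hat w,x_i\rangle|)+o_P(1)$, and \eqref{eq:power} follows.

\emph{(b)} Choose $\epsilon_1>0$ such that eventually $(1-\varepsilon-2\epsilon_1)|\mu_i|\ge(1+\epsilon_1)z_p$. With probability tending to one, $|\langle\hat w,x_i\rangle|\ge(1-\varepsilon-\epsilon_1)|\mu_i|$. On this event
\[
P_i\le\Prob_\pi\left[|\langle\hat w_\pi,\xi\rangle|\ge(1+\epsilon_1)z_p\right]+\Prob_\pi\left[|\langle\hat w_\pi,v_{\mathcal C}\rangle|\ge\epsilon_1\right].
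\]
We have $z_p^2\sim2\log(1/p)=o(M)$. By Bernstein's inequality and \eqref{eq:what}, the first term has expectation at most $2\exp[-(1-o(1))(1+\epsilon_1)^2z_p^2/2]=o(p)$. The sum in the second term has mean zero and changes by $O(1/M)$ under a transposition. By Azuma's inequality that term is at most $2e^{-\epsilon_1^2M/C}=o(p)$. Thus $P_i=o_P(p)$.
\end{proof}

\begin{remark}
As usual, \eqref{eq:P} may be evaluated with $k$ independent random permutations together with the identity. This preserves validity. It also preserves both power statements when $kp\to\infty$, since the number of exceedances is binomial with parameters $k$ and $P_i$.
\end{remark}

\subsection{Lower bounds and the threshold}\label{sec:lower}
In the next theorem the noise is Gaussian, $a^0=0$ and $\min(J,Q)\to\infty$. The patterns that it produces satisfy Assumption~\ref{as:pattern} with $L=1$. For $\omega_1\ge\dots\ge\omega_N\ge0$ put
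\[
F_k=\Big(\sum_{l>k}\omega_l^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\roman*)]
\item \emph{(known covariance)} Take any $\Omega$ and $\gamma$ with $n=\tr[\Omega^2(\Omega+\gamma I)^{-2}]\ge D$, and let $\theta_0=o(\sqrt{nD})$. Every rule that is valid for $N(0,\Omega)$ has detection probability at most $\alpha+o(1)$ for some $(a,v)$ with $\theta_\gamma\ge\theta_0$.
\item \emph{(unknown covariance)} Let $F_{4M}>0$ and $s=o(\sqrt D\,F_{4M})$. Consider the covariances whose $l$th eigenvalue is at most $\omega_l$ for every $l$. Every rule that is valid for all of them has detection probability at most $\alpha+o(1)$ for some such $\Omega$ and some $(a,v)$ with $\|a\|^2\ge s$. One can take $\Omega a=0$ and $\operatorname{rank}\Omega\ge2M$.
\end{enumerate}
\end{theorem}
In (ii), an observer who knew $\Omega$ would see the signal without noise. This part therefore measures the cost of not knowing the covariance.

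\begin{proof}
Let $b$ and $c$ have independent uniform signs, scaled to unit length. Then $|\langle v,\one\rangle|\le M^{1/4}$ with probability tending to one. Let $\varrho=\langle v,v'\rangle$ for an independent copy $v'$. This variable is sub-Gaussian with variance proxy $1/\max(J,Q)\le2/D$, so that
\begin{equation}\label{eq:overlap}
\E\exp(\lambda\varrho^2)\to1\qquad\text{whenever }0\le\lambda=o(D).
\end{equation}
In each part we construct a prior that satisfies the constraints with probability tending to one. We then show that the likelihood ratio against the null has second moment tending to one. The total variation distance then tends to zero, and the assertion follows.

\emph{Part (i).} Let $\omega_l$ here be the eigenvalues of $\Omega$. Put $x_l=\omega_l/(\omega_l+\gamma)$ and $t=2\theta_0/n$, so that $t\to0$. In the eigenbasis of $\Omega$ take $a_l=(tx_l\omega_l)^{1/2}\xi_l$, with independent standard normal $\xi_l$. Then $\theta_\gamma=t\sum_lx_l^2\xi_l^2$ has mean $2\theta_0$ and variance at most $8\theta_0^2/n$. The second moment is
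\[
\E\exp\Big(t\varrho\sum_lx_l\xi_l\xi'_l\Big)=\E\prod_l(1-t^2x_l^2\varrho^2)^{-1/2}\le\E\exp(t^2n\varrho^2).
\]
Since $t^2n=4\theta_0^2/n=o(D)$, \eqref{eq:overlap} applies.

\emph{Part (ii), construction.} For each $k\ge1$ with $2^{k+1}M\le N$ and $\bar\omega_k:=\omega_{2^{k+1}M}>0$, give variance $\bar\omega_k$ to the coordinates in $(2^kM,2^{k+1}M]$. Give all other coordinates variance zero, and put the signal on the first coordinate. Under both hypotheses apply a Haar-distributed rotation of $\R^N$. The conditional law of $X$ given $X^{\top}X$ is then the same under both, and
\[
X^{\top}X=\sum_k\bar\omega_kW_k+\|a\|^2vv^{\top}.
\]
Here the $W_k$ are independent standard Wishart matrices with $2^kM$ degrees of freedom.

Put $d_k=2^kM-M+1\ge2^{k-1}M$ and $F^2=\sum_kd_k\bar\omega_k^2$. Monotonicity of the $\omega_l$ gives $F\ge F_{4M}/2$. Let $\lambda=\max(1,2s/F)=o(\sqrt D)$ and $t_k=\lambda\bar\omega_k/F$. Then
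\begin{equation}\label{eq:tk}
\sum_kd_kt_k^2=\lambda^2,\qquad\sum_kt_k\le\lambda\Big(\sum_kd_k^{-1}\Big)^{1/2}\le\lambda\sqrt{2/M}\to0 .
\end{equation}
Let $s_k\ge0$ be independent compound Poisson variables with L\'evy densities
\[
\frac{d_k}{2x}\left(e^{-x/(2+2t_k)}-e^{-x/2}\right),\qquad x>0 .
\]
Laplace transforms show that $s_k$ plus an independent $\chi^2_{d_k}$ variable has the law of $(1+t_k)\chi^2_{d_k}$. Set $\|a\|^2=\sum_k\bar\omega_ks_k$. Its mean is $\lambda F\ge2s$, and its variance is at most $6F^2\max_kt_k=o(\lambda^2F^2)$. Thus $\|a\|^2\ge s$ with probability tending to one. It suffices to compare the families $(W_k)_k$ and $(W_k+s_kvv^{\top})_k$.

\emph{Part (ii), the second moment.} Drop the index $k$. In an orthonormal basis that starts with $v$, the Schur complement $\sigma_v=1/(v^{\top}W^{-1}v)$ has law $\chi^2_d$. It is independent of the entries of $W$ other than the first diagonal entry \cite[Section~3.2]{Muirhead1982}. Adding a multiple of $vv^{\top}$ shifts $\sigma_v$ and leaves those entries unchanged. The likelihood ratio given $v$ is therefore
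\[
\mathcal L_v=(1+t)^{-d/2}\exp\left(\frac{t\,\sigma_v}{2(1+t)}\right).
\]
Let the columns of $V$ be an orthonormal basis of a plane containing $v$ and $v'$. The matrix $\tilde W=(V^{\top}W^{-1}V)^{-1}$ is a $2\times2$ standard Wishart matrix with $d+1$ degrees of freedom \cite[Section~3.2]{Muirhead1982}. Put $x=V^{\top}v$ and $x'=V^{\top}v'$. Then $\sigma_v=1/(x^{\top}\tilde W^{-1}x)\le x^{\top}\tilde Wx$, and likewise for $v'$. Consequently
\[
\E\,\mathcal L_v\mathcal L_{v'}\le(1+t)^{-d}\det\left(I-\frac{t\,(xx^{\top}+x'x'^{\top})}{1+t}\right)^{-(d+1)/2}=(1+t)(1-t^2\varrho^2)^{-(d+1)/2}.
\]
Multiply over $k$ and use \eqref{eq:tk}. The second moment is at most $e^{o(1)}\E\exp(2\lambda^2\varrho^2)$, which tends to one by \eqref{eq:overlap}.
\end{proof}

\begin{remark}[the supervised test can still succeed]
Append one gene with independent $N(0,1)$ noise and signal $\mu$, where $\mu\to\infty$ and $\mu^4=o(M)$. The supervised test selects it with probability tending to one. In both proofs the integrand of the second moment acquires the factor $\exp(\mu^2\varrho)$. We have $\E\exp(2\mu^2\varrho)\le(1-4\mu^4/M)^{-1/2}\to1$, so by the Cauchy--Schwarz inequality both lower bounds persist.
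\end{remark}

\begin{corollary}[the threshold]\label{cor:sharp}
Suppose that $F_{4M}>0$ and that the tail is regular, in the sense that $F_{\lceil xM\rceil}=O(F_{4M})$ for each fixed $x>0$. Consider all data sets satisfying Assumption~\ref{as:pattern} and (SG) for which the $l$th eigenvalue of $\Omega$ is at most $\omega_l$, and for which the part of $a$ orthogonal to the first $M$ eigenvectors has squared length at least $s$.
\begin{enumerate}[label=(\roman*)]
\item If $s\gg\sqrt D\,F_{4M}$, then \eqref{T1} holds. If $s\gg\sqrt M\,F_{4M}$, then \eqref{T2} holds.
\item If $s=o(\sqrt D\,F_{4M})$, every rule that is valid for the Gaussian laws with these covariances has detection probability at most $\alpha+o(1)$ on some data set of the class.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (ii) is Theorem~\ref{thm:lower}(ii). For (i), let $k/M\to0$ so slowly that $k\ge D$ and $s\gg\sqrt D\,F_k$, or $s\gg\sqrt M\,F_k$ in the second case. Put $\gamma=F_k/\sqrt k$. Then $n\le k+F_k^2/\gamma^2=2k$. Also $\omega_l\le\gamma$ for $l\ge2k$, so that $\theta\ge s/(2\gamma)=s\sqrt k/(2F_k)$. This gives $\theta\gg\sqrt{kD}$ in the first case and $\theta\gg\sqrt{kM}$ in the second.
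\end{proof}

Table~\ref{tab:thr} gives examples. In its last row, if $\beta>1$, the upper bounds hold for \emph{every} noise law with finite variances. Indeed $\gamma=k^{-\beta}$ gives $n=O(k)$ in case (FV) as well, and the same proof applies. For these spectra, dropping normality does not change the threshold.

\begin{table}[!htbp]
\centering
\caption{Orders of the squared signal length $s$ in Corollary~\ref{cor:sharp}, for $N\ge5M$}\label{tab:thr}
\small
\begin{tabular}{lcc}
\toprule
Eigenvalue bounds & Threshold & Polynomial time above\\
\midrule
$\omega_l=d$ & $d\sqrt{N(J+Q)}$ & $d\sqrt{NJQ}$\\
$\omega_l=d$, except for $o(M)$ arbitrarily large ones & $d\sqrt{N(J+Q)}$ & $d\sqrt{NJQ}$\\
$\omega_l=l^{-\beta}$ with $\beta>1/2$ & $\sqrt{J+Q}\,M^{1/2-\beta}$ & $M^{1-\beta}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
In a matrix, a signal with an unknown pattern and a factor of correlated noise can produce the same data. In a tensor they differ: the signal has a product pattern, whereas the values of a noise factor are exchangeable over the cells. This difference is used twice. It separates the signal from much stronger factors, and it lets the pattern on the tested block be learned from other cells.

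For independent sub-Gaussian noise of variance $d$ and $N\ge5M$, the theory of \cite{TT} requires $\|a\|^2\gg dN$. Theorem~\ref{thm:main} requires $\|a\|^2\gg d\sqrt{N(J+Q)}$. Its polynomial-time version requires $\|a\|^2\gg d\sqrt{NJQ}$, which is the order of the unfolding threshold for white noise \cite{BenArous2023}. Both of our conditions survive the addition of $o(JQ)$ factors of arbitrary strength, provided that a fixed fraction of $\|a\|^2$ lies outside their span. The mean expression is removed exactly, so the contamination and cancellation described in \cite{TT} do not arise. The $P$-values \eqref{eq:P} replace histogram flattening; we do not claim that flattening itself is valid under dependence.

The results have limitations. Validity needs independent cells, which excludes random effects shared by all conditions of one sample. Validity allows any number of signals, but the power theorem covers a single evenly spread product pattern. It also needs both $J$ and $Q$ to grow, whereas \cite{TT} allows fixed $M$. The exhaustive estimator is not efficient, and we do not prove that \eqref{T2} is necessary for polynomial time. In case (FV), optimality is established only where the two definitions of $n$ have the same order. Finally, the power statements are asymptotic, and the procedures have not been tested numerically.

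\section{Conclusions}
When the cells are independent, a product pattern allows exact gene-wise $P$-values under every form of dependence between genes. For one evenly spread signal, finite variances and growing $J$ and $Q$, these $P$-values have almost supervised power under \eqref{T1}, and the pattern is found in polynomial time under \eqref{T2}. For Gaussian noise with a regular spectral tail, the minimax threshold is $\sqrt{J+Q}\,F_{4JQ}$, whatever the sizes of the $o(JQ)$ largest eigenvalues.

\section*{List of abbreviations}
FDR: false discovery rate; FV: finite variance; FWER: familywise error rate; HOSVD: higher-order singular value decomposition; SG: sub-Gaussian; TD-based UFE: tensor-decomposition-based unsupervised feature extraction.

\end{document}
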